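\documentclass[prl,reprint]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{An elementary proof of the full particle statistics of one-dimensional Coulomb gases in a convex confining potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the laws found by D\'iaz Hern\'andez Rojas, Hidalgo Calva and P\'erez Castillo for the position of a labeled particle in a one-dimensional Coulomb gas. The external potential is any convex $C^2$ function whose force eventually exceeds the electrostatic repulsion on both sides. Wherever its curvature is positive, the rescaled position of an extremal or a bulk particle converges in total variation to a universal law with one parameter. The limit is controlled by a single inequality, obtained by exchanging and shifting particles in two independent samples. The large deviation rate function follows by minimizing the energy one particle at a time. At points of positive curvature it has a cubic minimum, which matches the cubic tails of the limit laws.
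\end{abstract}

\maketitle

A limit law is universal when it survives changes in the details of a model. Among strongly correlated systems the best understood examples come from random matrices, whose eigenvalues behave as charges on a line with logarithmic repulsion \cite{Dyson}. In the Gaussian unitary ensemble the extreme charge obeys the Tracy-Widom law \cite{TW}, and a charge in the bulk has Gaussian fluctuations \cite{Gustavsson}. Replacing the logarithm by the Coulomb potential of the line itself gives the one-dimensional Coulomb gas, or jellium, for which both laws change.

For a harmonic trap, Dhar \emph{et al.}\ \cite{Dhar} described the rightmost particle of this gas by a nonlocal equation going back to Baxter \cite{Baxter}. Cunden \emph{et al.}\ \cite{Cunden} used the large deviation principle for the empirical measure \cite{CGZ} to exhibit a third-order transition in symmetric traps. D\'iaz Hern\'andez Rojas, Hidalgo Calva and P\'erez Castillo \cite{DHP} then obtained the typical and large fluctuations of extremal and bulk particles in a general convex potential, by means of a quadratic approximation of the energy and a path integral. Rigorous control of microscopic limits has come from the Krein-Rutman theorem for a uniform background \cite{Kunz,JJ}. The rigorous works closest to ours are those of Ducatez \cite{Ducatez}, who proved exponential clustering in inhomogeneous backgrounds through the Birkhoff-Hopf theorem, and of Chafa\"i, Garc\'ia-Zelada and Jung \cite{CGJ}, who obtained edge limits for several families of backgrounds through stochastic domination and tightness.

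Here we prove both main results of Ref.~\cite{DHP} without any of these tools. One explicit bound, Eq.~\eqref{key} below, gives at once the existence of the limit law and its universality. The gas consists of $N$ particles in an open interval $I\subseteq\mathbb R$, with Gibbs weight $e^{-\mathcal H}$ and
\begin{equation}
\mathcal H(\mathbf x)=N^2\sum_{j=1}^N v(x_j)-N\alpha\sum_{i<j}|x_i-x_j| .
\end{equation}
\emph{We assume throughout that $\alpha>0$, that $v$ is convex and $C^2$ on $I$, and that $v'(z_-)<-\alpha$ and $v'(z_+)>\alpha$ for some $z_\pm\in I$.} The last condition says that the trap dominates the repulsion. It holds for $v=x^2/2$, and for the Wishart-Laguerre potential $v=(x-a\log x)/2$ on $(0,\infty)$ when $a>0$ and $\alpha<1/2$. We write $J=[z_-,z_+]$ and label the particles in increasing order.

For $s\in[0,1]$ let $q(s)$ be the smallest solution of $v'(q)=\alpha(2s-1)$. Put $x_-=q(0)$, $x_+=q(1)$ and
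\begin{equation}
D(s,x)=v(x)-v(q(s))-\alpha(2s-1)\,[x-q(s)] .
\end{equation}
This is $v(x)-\alpha(2s-1)x$ minus its minimum, which is attained in $J$. So $D$ is nonnegative, jointly continuous, and convex in $x$. Let $s_j=(j-\frac12)/N$ and $x_j^*=q(s_j)$. Baxter's identity $\sum_{i<j}|x_i-x_j|=\sum_j(2j-N-1)x_j$ for ordered positions gives
\begin{equation}
\frac{\mathcal H(\mathbf x)-\mathcal H(\mathbf x^*)}{N^2}
=E(\mathbf x)\equiv\sum_{j=1}^N D(s_j,x_j).
\label{split}
\end{equation}
Thus $\mathbf x^*$ is a ground state, and the particles are independent variables with weights $p_j(x)=e^{-N^2D(s_j,x)}$, conditioned to be increasing.

We shall need only a crude form of Laplace's method. Uniformly in $s$, the values $D(s,z_\pm)$ and the outward slopes of $D(s,\cdot)$ beyond $J$ are bounded below by a positive constant. Hence $D(s,x)\ge\eta(1+|x|)$ outside $J$ for some $\eta>0$, and $\int_I e^{-D(s,x)}\dd x\le C$. For any measurable set $B$ of ordered configurations, therefore,
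\begin{equation}
\int_B e^{-N^2E}\,\dd\mathbf x\le C^N e^{-(N^2-1)\inf_B E}.
\label{upper}
\end{equation}
Next let $y_1\le\dots\le y_N$ lie in a fixed compact subset of $I$, and let $0\le k\le N$. The box
\begin{equation}
j-k-1<N^3(x_j-y_j)<j-k,\quad 1\le j\le N,
\label{box}
\end{equation}
consists of ordered configurations and has volume $N^{-3N}$. On it $|x_j-y_j|\le N^{-2}$, so $E\le E(\mathbf y)+O(1/N)$. Also $E(\mathbf y)=O(N)$. If $B$ contains such a box and $E\ge E(\mathbf y)$ on $B$, we conclude that
\begin{equation}
\log\int_B e^{-N^2E}\,\dd\mathbf x=-N^2E(\mathbf y)+O(N\log N).
\label{laplace}
\end{equation}
With $\mathbf y=\mathbf x^*$ this shows that the integral over all ordered configurations is $Z=e^{O(N\log N)}$. By Eq.~\eqref{upper}, the probability that some particle lies outside $J$ is then at most $e^{-\eta N^2+O(N\log N)}$.

We begin with the typical fluctuations. By the \emph{block} $[l,m]$ we mean a random vector $X_l<\dots<X_m$ with density proportional to $\prod_{j=l}^m p_j(X_j)$. Set $G_{[l,m]}(x)=\Prob[X_m<x]$ and $\bar G_{[l,m]}(x)=\Prob[X_l>x]$, both equal to $1$ for an empty block. Integrating out the particles on either side of $x_k$, as in Refs.~\cite{DHP,Flack}, shows that its density is
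\begin{equation}
f_k(x)\propto p_k(x)\,G_{[1,k-1]}(x)\,\bar G_{[k+1,N]}(x).
\label{factor}
\end{equation}

The first result is the limit of this formula. \emph{Let $k/N\to c\in[0,1]$, suppose that $u=\sqrt{v''(q(c))}>0$, and put $\Delta=2\alpha/u$. There is exactly one pair, made of a distribution function $F$ and a constant $A$, such that
\begin{equation}
F'(W)=A\,e^{-W^2/2}F(W+\Delta),\qquad W\in\mathbb R.
\label{edge}
\end{equation}
The density of $W=N\sqrt{v''(x_k^*)}\,(x_k-x_k^*)$ converges in $L^1$ to $F'(W)$ if $k=N$, and to $F'(-W)$ if $k=1$. If both $k$ and $N-k$ tend to infinity, it converges in $L^1$ to
\begin{equation}
F_{\rm b}'(W)=A_{\rm b}\,e^{-W^2/2}F(\Delta+W)F(\Delta-W),
\label{bulk}
\end{equation}
where $A_{\rm b}$ is a normalization constant.} These are Eqs.~(6) and (7) of Ref.~\cite{DHP}, with $F_1(W)=F(W)$ and $F_0(W)=F(-W)$. In the bulk, both factors must be taken with the local value of $\Delta$.

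For the proof we may replace $v$ outside $J$ by its second-order Taylor polynomials at $z_\pm$. Indeed, the old and the new gas both lie in $J$ with probability tending to one, and they have the same law conditionally on that event. So we may suppose that $I=\mathbb R$ and $0\le v''\le M$. We claim that a particle added at the far end of a block is then barely felt:
\begin{equation}
\big\|G_{[m-n,m]}-G_{[m-n+1,m]}\big\|_\infty\le e^{-n\alpha^2/M}
\label{key}
\end{equation}
whenever $1\le n<m\le N$. The argument has two steps, an exchange and a shift. The exchange adapts the path switching of Karlin and McGregor \cite{KM}, used here to compare boundary conditions as in van den Berg's disagreement method \cite{vdB}. The shift recalls Pfister's pairs of opposite deformations \cite{Pfister}. We have not seen the two combined for this gas.

Let $l=m-n$, and sample the blocks $[l,m]$ and $[l+1,m]$ independently, calling them $X$ and $Y$. Say that a label $j\in\{l+1,\dots,m\}$ is a \emph{crossing} if $X_{j-1}<Y_j$. If there is a crossing, take the smallest one, $j$, and exchange $X_i$ with $Y_i$ for every $i\ge j$. The new $X$ is increasing because $j$ is a crossing. The new $Y$ is increasing because either $j=l+1$ or, by minimality, $Y_{j-1}\le X_{j-2}<X_j$. The smallest crossing is still $j$, since $X_{j-1}<X_j$, so the operation is an involution. It preserves the joint law, as it only exchanges coordinates carrying the same weight $p_i$. Finally, it interchanges $X_m$ and $Y_m$. The left side of Eq.~\eqref{key} is therefore at most the probability of the event $\mathcal B$ that there is no crossing.

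On $\mathcal B$, move $X_l,\dots,X_{m-1}$ to the left by $h=\alpha/(MN)$, and move all of $Y$ to the right by $h$. Both vectors stay increasing. The displaced particles form $n$ pairs $x=X_{j-1}$, $y=Y_j$, each with $x\ge y$. For each pair,
\begin{align}
&\log\frac{p_{j-1}(x-h)\,p_j(y+h)}{p_{j-1}(x)\,p_j(y)}\nonumber\\
&\quad=2\alpha Nh+N^2\!\int_0^h\![v'(x-h+t)-v'(y+t)]\,\dd t\nonumber\\
&\quad\ge 2\alpha Nh-MN^2h^2=\alpha^2/M,
\end{align}
because $v'(x-h+t)\ge v'(y-h+t)\ge v'(y+t)-Mh$. A translate of $\mathcal B$ thus has probability at least $e^{n\alpha^2/M}\Prob[\mathcal B]$. This cannot exceed one, and Eq.~\eqref{key} follows.

We use this bound first to construct $F$. Let $\xi_i$ be independent Gaussian variables with mean $i\Delta$ and variance one. Let $F^{(n)}$ be the distribution function of $\xi_0$ given $\xi_{1-n}<\dots<\xi_0$. Up to an affine change of variable, this is a block of $n$ particles in the potential $u^2x^2/2$. Equation~\eqref{key} with $M=u^2$ gives $\|F^{(n+1)}-F^{(n)}\|_\infty\le e^{-n\Delta^2/4}$, so $F^{(n)}$ converges uniformly to a distribution function $F$. Passing to the limit in the recursion \cite{Dhar}
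\[
F^{(n+1)}(W)=\frac{\int_{-\infty}^W e^{-t^2/2}F^{(n)}(t+\Delta)\,\dd t}{\int_{-\infty}^{\infty} e^{-t^2/2}F^{(n)}(t+\Delta)\,\dd t},
\]
which comes from conditioning on $\xi_0$, yields Eq.~\eqref{edge}.

The same bound gives universality. Since $u>0$, we have $x_k^*\to q(c)$ and $u_k\equiv\sqrt{v''(x_k^*)}\to u$. Write $x=x_k^*+W/(Nu_k)$. For fixed $i$, Taylor's formula gives
\[
p_{k+i}(x)\propto e^{-N^2D(s_k,x)+2\alpha iW/u_k}\longrightarrow e^{-W^2/2+i\Delta W}.
\]
The exponents are concave and converge locally uniformly, so for large $N$ they lie below $C_i-|W|$ for some constant $C_i$. For fixed $n$ and $k\to\infty$, dominated convergence in $n$ variables then shows that $G_{[k-n,k-1]}(x)\to F^{(n)}(\Delta+W)$. On the other hand, by Eq.~\eqref{key},
\[
\big\|G_{[1,k-1]}-G_{[k-n,k-1]}\big\|_\infty\le\sum_{r\ge n}e^{-r\alpha^2/M}
\]
uniformly in $N$. Letting $N\to\infty$ and then $n\to\infty$, we get $G_{[1,k-1]}(x)\to F(\Delta+W)$. The reflected potential $v(-x)$ gives in the same way $\bar G_{[k+1,N]}(x)\to F(\Delta-W)$ if $N-k\to\infty$. Dominated convergence in Eq.~\eqref{factor} now proves all three limits. They can be normalized because every distribution function solving Eq.~\eqref{edge} is positive: a zero at $W$ would force zeros at $W+\Delta$, $W+2\Delta$, and so on.

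For uniqueness, let $(\tilde F,\tilde A)$ be another solution. We pair it with $F$ by reflection, as is done for the transfer operator in Ref.~\cite{JJ}. The product $F(W)\tilde F(\Delta-W)$ vanishes at $\pm\infty$, and integrating its derivative gives
\[
(A-\tilde A)\int_{-\infty}^\infty e^{-t^2/2}F(\Delta+t)\tilde F(\Delta-t)\,\dd t=0 .
\]
Hence $A=\tilde A$. The function $g(W)=\sup_{t\ge W}|F(t)-\tilde F(t)|$ then satisfies $g(W)\le A\int_W^\infty e^{-t^2/2}g(t)\,\dd t$. Iteration gives $g\le(A\sqrt{2\pi})^n/n!$ for every $n$, so $F=\tilde F$. This completes the proof of the first result.

The tails of the limit laws are
\begin{align}
F'(W)&\sim A\,e^{-W^2/2}, & W&\to+\infty,\nonumber\\
\log F'(W)&\sim-\frac{u}{12\alpha}|W|^3, & W&\to-\infty,\label{tails}\\
\log F_{\rm b}'(W)&\sim-\frac{u}{12\alpha}|W|^3, & W&\to\pm\infty,\nonumber
\end{align}
where $\sim$ means that the ratio tends to one. The first line is immediate from Eq.~\eqref{edge}. For the others, take $t\ge1$ and $0<\epsilon<\Delta$. Integrating Eq.~\eqref{edge} over $(-\infty,-t]$ and over $[-t-\epsilon,-t]$ gives
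\begin{align*}
F(-t)&\le A\,e^{-t^2/2}F(-t+\Delta),\\
F(-t)&\ge A\epsilon\,e^{-(t+\epsilon)^2/2}F(-t+\Delta-\epsilon).
\end{align*}
Iterate each inequality until the argument exceeds $-1$, where $F$ lies between $F(-1)>0$ and $1$. Summing the squares places $-\log F(-t)$ between $t^3/(6\Delta)-O(t^2)$ and $t^3/[6(\Delta-\epsilon)]+O_\epsilon(t^2)$. As $\epsilon$ is arbitrary, $-\log F(-t)\sim t^3/(6\Delta)$. Substitution into Eqs.~\eqref{edge} and \eqref{bulk} proves Eq.~\eqref{tails}.

We now turn to large deviations, with the original potential and no assumption of positive curvature. Let $\mathcal C_w$ be the fraction of particles to the left of $w$. Let $c^*(w)$ be the number $[v'(w)+\alpha]/(2\alpha)$ truncated to $[0,1]$, so that for $0<s<1$ the conditions $q(s)\le w$ and $s\le c^*(w)$ are equivalent. The second result is the following. \emph{For every fixed $w\in I$ and $k/N\to c\in[0,1]$, both $-N^{-3}\log\Prob[\mathcal C_w=k/N]$ and $-N^{-3}\log f_k(w)$ converge to}
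\begin{equation}
\psi(c,w)=\bigg|\int_{c^*(w)}^{c}D(s,w)\,\dd s\bigg| .
\label{psi}
\end{equation}

Like Flack, Majumdar and Schehr \cite{Flack} in the harmonic case, we work with ordered positions. The event $\mathcal C_w=k/N$ confines $x_1,\dots,x_k$ to the left of $w$ and the other particles to its right. By convexity, each term of Eq.~\eqref{split} is separately minimized on its half-line at
\begin{equation}
y_j=\begin{cases}\min(x_j^*,w),& j\le k,\\ \max(x_j^*,w),& j>k.\end{cases}
\label{clip}
\end{equation}
These points are already in order, and the event contains the box \eqref{box}. So Eq.~\eqref{laplace}, together with $Z=e^{O(N\log N)}$, gives
\begin{equation}
\log\Prob[\mathcal C_w=k/N]=-N^2E(\mathbf y)+O(N\log N).
\label{finite}
\end{equation}
The $j$th term of $E(\mathbf y)$ is $D(s_j,w)$ if $s_j$ lies between $c^*(w)$ and $k/N$, and zero otherwise. Thus $E(\mathbf y)/N$ is a Riemann sum converging to $\psi(c,w)$. For the density, set $x_k=y_k=w$ and omit this coordinate from the integrals and from the box. The same bounds prove Eq.~\eqref{finite} for $\log f_k(w)$. Only one bounded term of $E(\mathbf y)$ has changed, so the limit is the same, and the second result is proved.

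In particular, $\psi(1,w)$ and $\psi(0,w)$ are the rates for pushing an extremal particle into the gas. Pulling it outwards displaces a single $y_j$, so the same estimate gives the rates at speed $N^2$:
\begin{equation}
\begin{aligned}
-N^{-2}\log f_N(w)&\to D(1,w),&& w>x_+,\\
-N^{-2}\log f_1(w)&\to D(0,w),&& w<x_- .
\end{aligned}
\end{equation}

It remains to identify Eq.~\eqref{psi} with the Coulomb fluid expressions of Ref.~\cite{DHP}. Let $\rho$ be a probability measure on $I$ with finite mean and quantile function $R$. Its interaction energy is linear in $R$, a fact familiar from the study of gradient flows \cite{BCDP}: since $R$ is nondecreasing, $\frac12\iint|R(s)-R(t)|\,\dd s\,\dd t=\int_0^1(2s-1)R(s)\,\dd s$. The action $\mathcal S[\rho]=\int v\,\dd\rho-\frac\alpha2\iint|x-x'|\,\dd\rho\,\dd\rho$ therefore satisfies
\begin{equation}
\mathcal S[\rho]-\mathcal S[\rho_0^*]=\int_0^1D(s,R(s))\,\dd s ,
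\label{action}
\end{equation}
where $\rho_0^*$ has quantile function $q$, and hence distribution function $c^*$. For all but countably many $s$, the point $q(s)$ is the only zero of $D(s,\cdot)$. So the unique minimizer of $\mathcal S$ is
\begin{equation}
\rho_0^*(x)=\frac{v''(x)}{2\alpha}\,\mathbf 1_{[x_-,x_+]}(x).
\end{equation}
A wall at $w$ with mass $c$ on its left imposes $R\le w$ on $(0,c)$ and $R\ge w$ on $(c,1)$; mass at the wall itself may be assigned to either side. Pointwise minimization, as in Eq.~\eqref{clip}, replaces $q(s)$ by $w$ for $s$ between $c$ and $c^*(w)$. Put $w^*=q(c)$, and let $[a,b]$ be the interval with endpoints $w$ and $w^*$. The unique constrained minimizer is then
\begin{equation}
\rho^*(x)=\rho_0^*(x)\,\mathbf 1_{x\notin[a,b]}+|c-c^*(w)|\,\delta(x-w),
\label{rho}
\end{equation}
and Eq.~\eqref{action} gives $\psi=\mathcal S[\rho^*]-\mathcal S[\rho_0^*]$.

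For $w\in[x_-,x_+]$ one can also recover the Lagrange multipliers. The potential $U(x)=v(x)-\alpha\int|x-x'|\,\dd\rho^*(x')$ has derivative $v'(x)-\alpha[2c^*(x)-1]=0$ inside $[x_-,a]$ and $[b,x_+]$. These intervals carry masses $c$ and $1-c$. Call the values of $U$ on them $-\mu^*-\nu^*$ and $-\mu^*$, and let $-\mu_0^*$ be the corresponding constant for $\rho_0^*$. Since $\mathcal S[\rho^*]=\frac12\int(v+U)\,\dd\rho^*$, and likewise for $\rho_0^*$,
\begin{multline}
\psi(c,w)=\frac{|c-c^*(w)|\,v(w)}{2}-\int_a^b\frac{v(x)v''(x)}{4\alpha}\,\dd x\\
-\frac{\mu^*-\mu_0^*+\nu^*c}{2},
\end{multline}
which is Eq.~(15) of Ref.~\cite{DHP}.

Finally, we examine the minimum of the rate function. For $w\in[x_-,x_+]$ we have $D(c^*(w),w)=0$ and $\partial_wD(s,w)=2\alpha[c^*(w)-s]$. The integral in Eq.~\eqref{psi} therefore has $w$-derivative $-\alpha[c-c^*(w)]^2$, and it vanishes at $w^*$. Hence
\begin{equation}
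\psi(c,w)=\frac1{4\alpha}\bigg|\int_{w^*}^w[v'(x)-v'(w^*)]^2\,\dd x\bigg| ,
\label{square}
\end{equation}
which has the form found in Ref.~\cite{Cunden} for a gas compressed between symmetric walls. If $v''(w^*)=u^2>0$, then as $w\to w^*$ within $[x_-,x_+]$,
\begin{equation}
\psi(c,w)\sim\frac{u^4}{12\alpha}\,|w-w^*|^3 .
\label{cubic}
\end{equation}
Similarly, at fixed $w\in[x_-,x_+]$ with $v''(w)>0$, Eq.~\eqref{square} gives $\psi\sim2\alpha^2|c-c^*(w)|^3/[3v''(w)]$ as $c\to c^*(w)$. With $W=Nu(w-w^*)$, the right side of Eq.~\eqref{cubic} multiplied by $N^3$ is $u|W|^3/(12\alpha)$, in agreement with Eq.~\eqref{tails}.

On $[x_-,x_+]$, Eq.~\eqref{square} also gives $\partial_w^2\psi=|v'(w)-v'(w^*)|\,v''(w)/(2\alpha)$, which vanishes at $w^*$. The statement in Ref.~\cite{DHP} that $\psi$ is not strictly convex should be read in this sense, since $\psi(c,\cdot)$ is strictly convex on that interval when $v''>0$. For $0<c<1$ the right and left third derivatives at $w^*$ are $\pm u^4/(2\alpha)$. For $c=0$ or $1$ the one on the outer side is zero instead, because $\psi$ vanishes there. Whenever $u>0$, the third derivative thus jumps at the minimum, for bulk and extremal particles alike.

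\end{document}
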